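# A Direct Proof of the Approximation Error Estimate for Noise-injected Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A ReLU network with $N$ hidden units becomes a random function when noise is added to its parameters. Akiyama's theorem states that its expectation approximates an $H^1$ function within $CN^{-1/2}$ if the noise variance is at most $C_0N^{-4}$. We prove this estimate by one cancellation and the Cauchy–Schwarz inequality, in place of variance lemmas and tail bounds. The proof gives the same constant $C$, needs neither independence nor boundedness of the noise, and allows variance of order $N^{-3/2}$. We also show that $C$ can be taken independent of $N$ for Barron functions with any such noise, and for all $H^1$ functions with suitably chosen noise. A counterexample shows that this is impossible for all $H^1$ functions with prescribed noise.

**Keywords:** ReLU networks, noise injection, approximation order, Barron functions.

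**Mathematics Subject Classification:** 41A25, 41A30, 68T07.

## 1 Introduction and Results

A feedforward neural network with one hidden layer is a weighted sum of units, each of which applies an activation function $\psi$ to an affine function of the input. Writing $\bar x=(x,-1)\in\mathbb R^{d+1}$ for $x\in\mathbb R^d$, a network with $N$ units has the form

$$
f_N(x)=\sum_{k=1}^N a_k\,\psi(v_k\cdot\bar x). \tag{1}
$$

Here $a_k\in\mathbb R$ is an output weight, and $v_k\in\mathbb R^{d+1}$ collects the input weights and the bias of the $k$-th unit. Throughout, $\psi(t)=\max\{t,0\}$ is ReLU.

Cybenko [1], Hornik–Stinchcombe–White [2] and Funahashi [3] established the universal approximation property for sigmoidal activations. The dimension-free order $O(N^{-1/2})$ comes from the work of Maurey (see Pisier [4]), Jones [5] and Barron [6]. For networks with random parameters, Ikuta–Uwate–Nishio [7] reported experiments in which perturbations improve performance, and Foong–Burt–Li–Turner [8] proved a universality theorem in the Bayesian setting.

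Akiyama [9] asked how large a variance is compatible with the order $O(N^{-1/2})$. Consider

$$
\widetilde f_N(x)=\sum_{k=1}^N (a_k+\alpha_k)\,\psi\big((v_k+\xi_k)\cdot\bar x\big)-\beta. \tag{2}
$$

We call $(\alpha_k,\xi_k,\beta)$ a *noise of variance $\sigma^2$* if $\beta$, each $\alpha_k$ and each coordinate of each $\xi_k$ have mean zero and variance $\sigma^2$.

Let $K_0\subset\mathbb R^d$ be a bounded open set containing $0$, and let $\mu$ be Lebesgue measure. According to [9, Theorem 1], given $f\in H^1(K_0)$ and $N$, there is $C_0>0$ with the following property. Whenever $0<\sigma^2\le C_0N^{-4}$, a network whose parameters have variance $\sigma^2$ and take finitely many values satisfies

$$
\|E[\widetilde f_N]-f\|_{L^2(K_0)}\le CN^{-1/2} \tag{3}
$$

with some $C>0$. The proof there adds independent, identically distributed noise to a deterministic network of error at most $C'N^{-1/2}$, and obtains $C=C'+\mu(K_0)^{1/2}$.

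We prove the following stronger form. Put

$$
R:=\sup_{x\in K_0}\,(1+|x_1|+\dots+|x_d|).
$$

**Theorem 1.** Let $f\in L^2(K_0)$ and $N\in\mathbb N$. Take any network (1) and any $C'$ with $\|f_N-f\|_{L^2(K_0)}\le C'N^{-1/2}$, and set

$$
A:=\sum_{k=1}^N|a_k|,\qquad C_0:=\frac1{R^2(A+1)^2},\qquad C:=C'+\mu(K_0)^{1/2}.
$$

Then (3) holds for every noise of variance $0<\sigma^2\le C_0N^{-3/2}$. Moreover, the function $f_N$ can always be written in the form (1) with $A\le1$, so that $C_0\ge(2R)^{-2}$.

Since $H^1(K_0)\subset L^2(K_0)$ and $N^{-4}\le N^{-3/2}$, this contains [9, Theorem 1], with the same $C$.

The argument of [9], adapted from [8], controls the fluctuations of $\widetilde f_N$. It combines two variance lemmas, a splitting into three tail probabilities, union bounds and Chebyshev's inequality, and concludes that a non-random event of probability at most $13/16$ is empty. We do not estimate the fluctuations at all. The size of the input weights and biases enters only through terms of mean zero, so we take the expectation first and discard those terms. One inequality bounds what remains.

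The statement in [9] chooses $C$ after $N$. For (3) to express an order of approximation, $C$ must be independent of $N$, and here a correction is needed. Barron's theorem is quoted in [9, Theorem 2] for all of $H^1(K_0)$, but its hypothesis in [6] is a Fourier moment condition, recalled in Section 2. The next theorem treats the dependence on $N$.

**Theorem 2.**

(i) Let $f$ be a Barron function on $K_0$ with constant $B$. For every $N$ there is a network (1) such that (3) holds with $C=(5RB+1)\mu(K_0)^{1/2}$ for every noise of variance $0<\sigma^2\le(2R)^{-2}N^{-3/2}$.

(ii) Let $f\in L^2(K_0)$. For every $N$ and every $\sigma>0$ there are a network (1) and a finitely valued noise of variance $\sigma^2$ such that (3) holds with $C=1+\|f\|_{L^2(K_0)}$.

(iii) For every $d$ there are $K_0$ and $f\in H^1(K_0)$ with the following property. If all noise coordinates are independent and uniform on $\{-\sigma,\sigma\}$, then for all $N$, all $\sigma\ge0$ and all networks (1),

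$$
\|E[\widetilde f_N]-f\|_{L^2(K_0)}\ge\tfrac12\,(2^{d+1}N+1)^{-1/4}.
$$

Part (i) gives the uniform estimate on the class to which Barron's theorem applies. Part (ii) gives it for every $H^1$ function. Its noise has dependent coordinates and is chosen according to $f$, which the statement in [9] permits. Part (iii) shows that one cannot have all $H^1$ functions, all independent identically distributed noises, and a constant independent of $N$ at the same time.

Our tools are standard. Lipschitz estimates for perturbed weights, and the rescaling of ReLU layers, appear in Neyshabur–Bhojanapalli–Srebro [10]. The closest estimate we know is that of Tinsi–Dalalyan [11, Section 3], who control the mean square deviation of a shallow network under Gaussian perturbations. Beuzeville–Latz–Higham [12] show that stochastic rounding leaves the expected output unchanged when it cannot change the signs of the ReLU inputs.

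Section 2 contains the deterministic approximation result, which is needed only for Theorem 2. Section 3 proves Theorem 1 and uses no lemma. Section 4 proves Theorem 2.

## 2 Preliminaries

We write $\|\cdot\|$ for the norm of $L^2(K_0)$ and $V$ for variance. ReLU is $1$-Lipschitz and positively homogeneous:

$$
|\psi(s)-\psi(t)|\le|s-t|,\qquad \psi(\lambda t)=\lambda\psi(t)\quad(\lambda\ge0).
$$

**Definition** (Barron function)**.** We call $f:K_0\to\mathbb R$ a Barron function with constant $B$ if

$$
f(x)=f(0)+\int\big\{\cos(\omega\cdot x+b(\omega))-\cos b(\omega)\big\}\,F(d\omega),
\qquad B=\int|\omega|\,F(d\omega)<\infty,
$$

for a nonnegative Borel measure $F$ on $\mathbb R^d\setminus\{0\}$ and a real Borel function $b$.

By Fourier inversion, smooth functions of compact support are Barron functions. Hence Barron functions are dense in $L^2(K_0)$.

The next lemma is the ReLU form of Barron [6, Theorem 1]. We include a proof, based on Barron's representation by step functions and Maurey's sampling argument [4], so that no approximation theorem is assumed.

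**Lemma 3** (Barron)**.** If $f$ is a Barron function with constant $B$, then for every $N$ some network (1) satisfies

$$
\|f_N-f\|\le5RB\,\mu(K_0)^{1/2}N^{-1/2}.
$$

*Proof.* A constant $c=c\,\psi(1)$ needs one unit, so assume $B>0$. Let $\omega$ have law $|\omega|F(d\omega)/B$, let $T$ be independent of $\omega$ and uniform on $[-R,R]$, and put

$$
h(x):=-2RB\,\sin\big(|\omega|T+b(\omega)\big)\,\mathbf 1\{\omega\cdot x>|\omega|T\}.
$$

Since $|x|\le R$ on $K_0$, integration in $T$ gives

$$
E[h(x)-h(0)\mid\omega]=\frac B{|\omega|}\big\{\cos(\omega\cdot x+b(\omega))-\cos b(\omega)\big\}.
$$

Thus $f=c+E[h]$ for a constant $c$, and $|h|\le2RB$. For $N\le2$ the network $f_N=c$ suffices.

For $N\ge3$, take $n=\lfloor(N-1)/2\rfloor\ge N/4$ independent copies $h_j$ of $h$. Then

$$
E\Big\|c+\frac1n\sum_{j=1}^nh_j-f\Big\|^2=\frac1n\int_{K_0}V[h(x)]\,dx\le\frac{16R^2B^2\mu(K_0)}N,
$$

so some realization has error at most $4RB\mu(K_0)^{1/2}N^{-1/2}$. In that realization, replace each step $\mathbf 1\{s>0\}$ by $\psi(\lambda s)-\psi(\lambda s-1)$, which converges to it pointwise and boundedly as $\lambda\to\infty$. For large $\lambda$ this gives the required network, with $2n+1\le N$ units. □

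## 3 Proof of Theorem 1

Fix $x\in K_0$ and let $D_k:=\psi((v_k+\xi_k)\cdot\bar x)-\psi(v_k\cdot\bar x)$. Subtracting (1) from (2) gives

$$
\widetilde f_N(x)-f_N(x)=\sum_{k=1}^N(a_k+\alpha_k)D_k+\Big\{\sum_{k=1}^N\alpha_k\,\psi(v_k\cdot\bar x)-\beta\Big\}.
$$

The term in braces has mean zero. Since $|D_k|\le|\xi_k\cdot\bar x|$, the triangle inequality in mean square gives $E[D_k^2]^{1/2}\le R\sigma$. By the Cauchy–Schwarz inequality,

$$
\big|E[\widetilde f_N(x)]-f_N(x)\big|\le\sum_{k=1}^N(|a_k|+\sigma)\,R\sigma=R\,(A\sigma+N\sigma^2). \tag{4}
$$

Let $\sigma^2\le C_0N^{-3/2}$. As $C_0\le1$, both $\sigma$ and $N\sigma^2$ are at most $C_0^{1/2}N^{-1/2}$. The right side of (4) is therefore at most $R(A+1)C_0^{1/2}N^{-1/2}=N^{-1/2}$, and

$$
\|E[\widetilde f_N]-f\|\le\|E[\widetilde f_N]-f_N\|+\|f_N-f\|\le\big(\mu(K_0)^{1/2}+C'\big)N^{-1/2}.
$$

Finally, replacing each $(a_k,v_k)$ by $(a_k/\lambda,\lambda v_k)$ with $\lambda>0$ preserves the function $f_N$ and divides $A$ by $\lambda$. So we can arrange $A\le1$. □

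**Remark.** The improvement on $N^{-4}$ does not depend on rescaling. If we only know $|a_k|\le L$, as in [9], then $A\le NL$, and (4) shows that $\sigma^2\le R^{-2}(L+1)^{-2}N^{-3}$ suffices.

If each $\alpha_k$ is independent of $\xi_k$, then $E[\alpha_kD_k]=0$ and the term $N\sigma^2$ drops out of (4). For $A\le1$, the condition $\sigma^2\le R^{-2}N^{-1}$ is then enough.

## 4 Proof of Theorem 2

**(i)** Apply Theorem 1 to the network of Lemma 3, written with $A\le1$.

**(ii)** For $N=1$, take $a_1=0$ and independent noise uniform on $\{-\sigma,\sigma\}$. Then $E[\widetilde f_1]=0$, and (3) holds.

Let $N\ge2$. We use the familiar representation of a wide network as an expectation over random parameters (see E–Ma–Wu [13]). By Lemma 3 and the density of Barron functions, there is a network $g$, of some finite width, with $\|g-f\|<N^{-1/2}$. Separating positive and negative output weights, using homogeneity and padding with zero vectors, we can write

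$$
g(x)=\frac1m\sum_{j=1}^m\big\{\psi(u_j\cdot\bar x)-\psi(u_j'\cdot\bar x)\big\}.
$$

Let $J$ be uniform on $\{1,\dots,m\}$, and set

$$
(a_1,U_1)=(\lambda,\,u_J/\lambda),\qquad(a_2,U_2)=(-\lambda,\,u_J'/\lambda),\qquad(a_k,U_k)=(0,0)\quad(3\le k\le N).
$$

Then $g(x)=\sum_ka_kE[\psi(U_k\cdot\bar x)]$ for every $\lambda>0$. Fix $\lambda$ so large that every coordinate $U_{k,i}$ has variance at most $\sigma^2$.

It remains to make the variances exactly $\sigma^2$. For $0<p<1$, let $Z$ be independent of $J$, equal to $\pm p^{-1/2}$ with probability $p/2$ each, and equal to $0$ otherwise. Thus $E[Z]=0$, $V[Z]=1$ and $E|Z|=\sqrt p$. Let $s_k\in\mathbb R^{d+1}$ have coordinates $(\sigma^2-V[U_{k,i}])^{1/2}$, and put

$$
v_k:=E[U_k],\qquad\xi_k:=U_k-v_k+Zs_k.
$$

Take $\alpha_k$ and $\beta$ uniform on $\{-\sigma,\sigma\}$ and independent of $(J,Z)$. This is a finitely valued noise of variance $\sigma^2$, and on $K_0$,

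$$
\big|E[\widetilde f_N(x)]-g(x)\big|\le\sum_{k=1}^N|a_k|\,|s_k\cdot\bar x|\,E|Z|\le2\lambda R\sigma\sqrt p.
$$

For small $p$ we obtain $\|E[\widetilde f_N]-f\|<N^{-1/2}$.

**(iii)** We count affine pieces along lines, a standard device for ReLU networks (see Telgarsky [14]). Let $t_j=j^{-1/2}-\frac34$ and $I_j=(t_{j+1},t_j)$ for $j\ge1$. Let $S$ be the union of the intervals $I_j$ with their midpoints removed. Then $K_0:=S\times(-\frac12,\frac12)^{d-1}$ is bounded and open, and contains $0$.

Define $f(x)=-1$ if $x_1$ lies in the left half of some $I_j$, and $f(x)=1$ if it lies in a right half. This function is bounded and locally constant on $K_0$, so $f\in H^1(K_0)$.

Let $g$ be a network with $m$ units, and fix $x_2,\dots,x_d$. As a function of $x_1$, it has at most $m$ breakpoints, so it is affine on all but at most $m$ of the $I_j$. On each $I_j$ where it is affine, $\int_{I_j}|g-f|^2dx_1\ge|I_j|/4$, because

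$$
\min_{r,s\in\mathbb R}\ \frac12\int_{-1}^1(\operatorname{sgn}t-r-st)^2\,dt=\frac14.
$$

The lengths $|I_j|$ decrease in $j$. Integrating over the remaining variables therefore gives

$$
\|g-f\|^2\ge\frac14\sum_{j>m}|I_j|=\frac14\,(m+1)^{-1/2}. \tag{5}
$$

For the noise in (iii), independence gives $E[\widetilde f_N(x)]=\sum_ka_kE[\psi((v_k+\xi_k)\cdot\bar x)]$, and each $\xi_k$ takes at most $2^{d+1}$ values. Hence $E[\widetilde f_N]$ is a network with $m=2^{d+1}N$ units, and (5) proves the claim. □
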